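\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact single-level reformulations of generic nonconvex bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This paper studies when a bilevel program can be replaced exactly by one finite nonlinear program whose constraints are explicit in the data. Li, Lin, Zhang and Zhu obtained such a program from the Wolfe dual, assuming a pseudoconvex lower-level Lagrangian and a constraint qualification. We remove both assumptions for generic problems on compact domains. Our reformulation (TDP for short) replaces the one linearization point of the Wolfe dual by finitely many movable nodes, which carry derivatives up to order $k$, and replaces its multipliers by polynomials. We prove that TDP is exact under a growth condition along paths. The same condition is necessary for any reformulation that uses derivatives up to order $k$ at boundedly many points and stays valid under $C^{k+1}$-small perturbations. With $n$ upper-level variables, the condition holds for $k=n+1$ on an open and dense set of smooth data, whatever the numbers of lower-level variables and constraints. This order is optimal for even $n$, and within one of optimal for odd $n$.

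\medskip\noindent{\bf Keywords.} Bilevel programming, Nonconvex lower level, Wolfe duality, Exact reformulation, Genericity, Real Nullstellensatz.

\medskip\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C31, 90C46, 14P10.

\section{Introduction}

In a bilevel program, a leader optimizes while anticipating the optimal reply of a follower. Such models occur in contract theory, engineering design and machine learning, and the follower's problem is often nonconvex \cite{Mirrlees,Bolte}. We consider the optimistic model
\[
(\mathrm{BP})\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x),
\]
where $X\subseteq\R^n$ and $S(x)\subseteq\R^m$ is the set of global solutions of
\[
(\mathrm P_x)\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\ \ h(x,y)=0 .
\]
The maps $g$ and $h$ take values in $\R^p$ and $\R^q$. Let $Y(x)$ and $V(x)$ be the feasible set and the optimal value of $(\mathrm P_x)$. We call a single-level program with objective $F$ \emph{exact} if its feasible set projects onto the feasible set of (BP). An exact program has the same optimal pairs $(x,y)$ as (BP).

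Li, Lin, Zhang and Zhu \cite[Theorem 3.1]{LLZZ} used the lower-level Wolfe dual to obtain an exact program that contains no implicitly defined function. They assume that the lower-level Lagrangian is pseudoconvex and that the Guignard constraint qualification holds at a solution of each $(\mathrm P_x)$. Neither hypothesis can be dropped, and the conclusion fails on an open set of data; see Section 4.1. On the other hand, smooth bilevel programs with no regularity at all are as general as lower semicontinuous minimization \cite{Bolte}.

In this paper we construct an explicit exact program that needs neither convexity nor a constraint qualification. We work under the following compactness assumption, in which $X_*:=\{x\in X: Y(x)\ne\emptyset\}$.
\begin{itemize}
\item[(A)] $X$ is compact, and $S(x)\cap B\neq\emptyset$ for all $x\in X_*$, where $B\subset\R^m$ is a given closed axis-parallel cube of side $b>0$.
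\end{itemize}
The new program $\mathrm{TDP}_k$ evaluates derivatives of order at most $k$ at finitely many auxiliary points. Our results are as follows.
\begin{itemize}
\item[$\diamond$] $\mathrm{TDP}_k$ is exact under a growth condition $(\mathrm H_{k+1})$ (Theorem \ref{main}).
\item[$\diamond$] This condition is necessary and sufficient for the existence of stable finite optimality certificates of order $k$ (Theorem \ref{iff}). For analytic data with continuous $V$, it holds for some $k$ exactly when all the sets $S(x)\cap B$ are finite (Corollary \ref{analytic}).
\item[$\diamond$] $\mathrm{TDP}_{n+1}$ is exact for an open and dense set of smooth data, subject only to (A) (Theorem \ref{generic}).
\item[$\diamond$] On a nonempty open set of data, derivatives of order at most $2\lfloor n/2\rfloor$ cannot suffice (Theorem \ref{lower}).
\end{itemize}
These results concern exactness and not efficiency. The size of $\mathrm{TDP}_k$ grows at least exponentially with $m$, and we report no computations.

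Section 2 reviews earlier reformulations and collects our tools. Section 3 introduces the new program and proves its equivalence with (BP). Section 4 compares it with other reformulations. Section 5 treats generic data and the order of derivatives, and Section 6 concludes.

Throughout, $s:=1+p+q$ and $\varphi:=(f,g,h):\R^{n+m}\to\R^s$. We write $D^i\varphi(x,z)$ for the $i$th derivative with respect to $z$. Vectors carry the Euclidean norm and multilinear maps the operator norm. The unit vectors of $\R^m$ are $e_1,\dots,e_m$, and $\mathbf e:=(1,0,\dots,0)\in\R^s$.

\section{Preliminaries}

\subsection{Known reformulations of bilevel programs}

The value function reformulation \cite{Outrata} is always exact, but it contains the implicit function $V$. The KKT reformulation is explicit, but its exactness rests on convexity and a constraint qualification \cite{DD}. With $L:=f+u^Tg+v^Th$, the Wolfe reformulation of \cite{LLZZ} is
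\[
(\mathrm{WDP})\qquad
\begin{array}{ll}
\min & F(x,y)\\
\text{s.t.} & x\in X,\ y\in Y(x),\ f(x,y)\le L(x,z,u,v),\\
&\nabla_zL(x,z,u,v)=0,\ u\ge0 .
\end{array}
\]
Later work includes the Mond--Weir reformulation \cite{LLZ}, the comparison of duality-based reformulations in \cite{DM}, the surrogate value function \cite{Xu}, and a Wolfe approach to pessimistic problems \cite{SZ}. The equivalence theorems in these papers all retain some form of convexity.

For nonconvex lower levels there are methods that solve (BP) to a tolerance \cite{Mitsos}, convergent relaxations for polynomial data \cite{JLLP}, and reformulations valid on directional neighborhoods \cite{Bai}. Jongen and Shikhman \cite{JS} describe the generic local structure of the feasible set when $n=1$. For polynomial data, exact descriptions follow from quantifier elimination. For analytic data on compact domains, an existential description in terms of the data and their derivatives exists by a theorem of Gabrielov \cite{Gabrielov}; see \cite{LeGal} for related tameness results on generic smooth functions. There the formula is tailored to the individual functions. We seek one explicit scheme, with a bound on the order of the derivatives.

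Combining local estimators at control points with sums of squares is a known way to certify bounds on transcendental functions \cite{AGMW}. What we add is that a bounded number of movable points closes the gap exactly, and uniformly in $x$.

\subsection{Tools from real geometry and interpolation}

Let $[\xi]_d$ be the vector of monomials of degree at most $d$ in the indeterminates $\xi$. We use four published results.

\begin{itemize}
\item[(T1)] \emph{Real Nullstellensatz with degree bound} \cite{BCR,LPR}. Real polynomials $E_0,\dots,E_J$ in $\xi$ have no common real zero if and only if there are a square matrix $R$ and vectors $\lambda_j$ with
\begin{equation}\label{null}
1+\|R[\xi]_d\|^2+\sum_{j=0}^J\big(\lambda_j^T[\xi]_d\big)E_j(\xi)\equiv0 .
\end{equation}
Here $d$ can be computed from $J$, the number of indeterminates and a bound on the degrees of the $E_j$.

\item[(T2)] \emph{Semialgebraic sets} \cite[Chapters 2 and 9]{BCR}. The members of a semialgebraic family have a uniformly bounded number of connected components, and these are path-connected. A nonempty semialgebraic set $W$ is a finite union of smooth manifolds, and $\dim(\overline W\setminus W)<\dim W$. Its dimension is at most that of its image under a projection plus the largest dimension of a fibre.

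\item[(T3)] \emph{Kergin interpolation} \cite{Kergin,Micchelli}. For a smooth map $\psi$ on $\R^m$ and points $\zeta_0,\dots,\zeta_\mu$, put
\[
K\psi(\zeta):=\sum_{i=0}^{\mu}\int_{\Delta_i}D^i\psi\Big(\sum_{j=0}^it_j\zeta_j\Big)[\zeta-\zeta_0,\dots,\zeta-\zeta_{i-1}]\,dt,
\]
where $\Delta_i$ is the standard $i$-simplex with mass $1/i!$. This polynomial has degree at most $\mu$ and agrees with $\psi$ at each $\zeta_j$. At a point listed twice, the first derivatives agree too. When all the points are $0$, it is the Taylor polynomial of $\psi$ at $0$.

\item[(T4)] \emph{Subanalytic growth} \cite{vdDM}. Let $\Theta:(0,b]\to(0,\infty)$ be defined by a first-order formula in polynomials and restrictions of real analytic functions to compact boxes. Then $\Theta(r)\ge cr^\kappa$ for small $r$, with some $c>0$ and some integer $\kappa\ge1$.
\end{itemize}

\section{New reformulation for nonconvex bilevel programs}

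In Sections 3 and 4 we assume (A), fix an integer $k\ge0$, put $\kappa:=k+1$, and let $\varphi$ be of class $C^\kappa$. Define
\[
C(\alpha):=(-\infty,\alpha]\times\R^p_-\times\{0\},\qquad C^\circ(\alpha):=(-\infty,\alpha)\times\R^p_-\times\{0\},
\]
which are subsets of $\R^s$. By (A), a point $y\in Y(x)$ lies in $S(x)$ if and only if
\begin{equation}\label{opt}
\varphi(x,z)\notin C^\circ(f(x,y))\quad\text{for all }z\in B .
\end{equation}
For a convex lower level, the constraints of (WDP) are a Farkas certificate of \eqref{opt} for the linearization of $\varphi(x,\cdot)$ at one point. We keep this pattern, but use two-sided models at several points.

Let $\tau=b/\ell$ for a positive integer $\ell$, and divide $B$ into $\ell^m$ closed cubes of side $\tau$, called \emph{cells}. For $a\in B$ define
\begin{equation}\label{model}
\begin{split}
P_{x,a}(z):={}&\sum_{i=0}^k\frac{D^i\varphi(x,a)[z-a]^i}{i!}\\
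&+\sum_{l=1}^m\frac{z_l-a_l}{\kappa!\,\tau}\big(D^k\varphi(x,a+\tau e_l)-D^k\varphi(x,a)\big)[z-a]^k .
\end{split}
\end{equation}
This polynomial has degree at most $\kappa$, yet it involves derivatives of order at most $k$. With $B^+:=B+[0,b]^m$, let
\begin{gather*}
\omega(t):=\sup\{\|D^\kappa\varphi(x,z)-D^\kappa\varphi(x,z')\|: x\in X,\ z,z'\in B^+,\ \|z-z'\|\le t\},\\
\eta_0(\tau):=(1+\sqrt m)\,\omega(\sqrt m\,\tau).
\end{gather*}
By uniform continuity, $\eta_0(\tau)\to0$ as $\tau\to0$.

\begin{lemma}\label{error}
If $x\in X$ and $a,z$ lie in the same cell, then
\[\|\varphi(x,z)-P_{x,a}(z)\|\le\eta_0(\tau)\|z-a\|^\kappa .\]
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $\kappa$ at $a$ has error at most $\omega(\sqrt m\,\tau)\|z-a\|^\kappa$. The polynomial \eqref{model} arises from it by replacing $D^\kappa\varphi(x,a)[e_l]$ with $\int_0^1D^\kappa\varphi(x,a+t\tau e_l)[e_l]\,dt$. This changes its value by at most $\omega(\tau)\sum_l|z_l-a_l|\,\|z-a\|^k\le\sqrt m\,\omega(\tau)\|z-a\|^\kappa$.
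\end{proof}

Next we fix the number of nodes per cell. Consider the sets
\begin{equation}\label{family}
\{z\in Q\setminus\{a\}:\ \dist(P(z),C(\alpha))\le4\eta\|z-a\|^\kappa\},
\end{equation}
where $Q$ is any axis-parallel cube, $a\in Q$, $\alpha\in\R$, $\eta>0$, and $P:\R^m\to\R^s$ is any polynomial map of degree at most $\kappa$. They form a semialgebraic family. By (T2), each has at most $\beta$ components, for an integer $\beta=\beta(m,p,q,k)\ge1$. Put $N:=(4m)^{m\beta}$.

Let $\eta>0$, let $Q=\prod_i[\underline z_i,\underline z_i+\tau]$ be a cell, and let $a_1,\dots,a_N\in Q$. Introduce indeterminates $\xi=(z,\sigma_0,\dots,\sigma_p,\theta_0,\dots,\theta_{m+N})$, write
\[w:=(f(x,y)-\sigma_0^2,-\sigma_1^2,\dots,-\sigma_p^2,0,\dots,0)\in\R^s,\]
and set
\begin{align*}
E_0&:=\sigma_0\theta_0-1,\\
E_i&:=(z_i-\underline z_i)(\underline z_i+\tau-z_i)-\theta_i^2, && i=1,\dots,m,\\
E_{m+j}&:=\eta^2\|z-a_j\|^{2\kappa}-\|w-P_{x,a_j}(z)\|^2-\theta_{m+j}^2, && j=1,\dots,N .
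\end{align*}
These polynomials have a common real zero exactly when there is a pair $(z,w)$ with
\begin{equation}\label{system}
z\in Q,\quad w\in C^\circ(f(x,y)),\quad \|w-P_{x,a_j}(z)\|\le\eta\|z-a_j\|^\kappa\quad(j=1,\dots,N).
\end{equation}
Let $d=d(m,p,q,k)$ be the degree that (T1) provides for them. The \emph{Taylor-model dual program} is
\[
\mathrm{TDP}_k(\tau,\eta)\qquad
\begin{array}{ll}
\min & F(x,y)\\
\text{s.t.} & x\in X,\quad g(x,y)\le0,\quad h(x,y)=0,\\
& \text{and for every cell }Q:\quad a^Q_1,\dots,a^Q_N\in Q,\\
& 1+\|R^Q[\xi]_d\|^2+\sum_{j=0}^{m+N}\big((\lambda_j^Q)^T[\xi]_d\big)E^Q_j(\xi)\equiv0 .
\end{array}
\]
Its variables are $x$, $y$, the nodes $a^Q_j$, the matrices $R^Q$ and the vectors $\lambda_j^Q$. Each identity stands for finitely many equations, one for each monomial in $\xi$. These equations are polynomial in the auxiliary variables, in $f(x,y)$, and in the derivatives of order at most $k$ at the points $a_j^Q$ and $a_j^Q+\tau e_l$. Thus $\mathrm{TDP}_k$ has continuously differentiable constraint functions. It consists of $\ell^m$ blocks, whose size depends only on $(m,p,q,k)$.

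For $x\in X_*$, define the residual
\[
\rho_x(z):=\dist\big(\varphi(x,z),C(V(x))\big)=\Big((f(x,z)-V(x))_+^2+\|g(x,z)_+\|^2+\|h(x,z)\|^2\Big)^{1/2}.
\]
Its zero set is $S(x)$. The residual appears only in the analysis.

\begin{definition}
Condition $(\mathrm H_\kappa)$ holds with constant $c>0$ if, for every $x\in X_*$ and every continuous path $\gamma:[0,1]\to B$,
\[
\max_{t\in[0,1]}\rho_x(\gamma(t))\ \ge\ c\,\|\gamma(1)-\gamma(0)\|^\kappa .
\]
\end{definition}

The condition excludes long flat valleys. It allows several global solutions, nonglobal local solutions, the absence of multipliers and jumps of $V$.

\begin{theorem}\label{main}
Let $\eta>0$ and $\eta\ge\eta_0(\tau)$.
\begin{itemize}
\item[\rm(i)] Every feasible point of $\mathrm{TDP}_k(\tau,\eta)$ satisfies $y\in S(x)$.
\item[\rm(ii)] If $(\mathrm H_\kappa)$ holds with constant $c$ and $5\cdot2^\kappa\eta<c$, then $\mathrm{TDP}_k(\tau,\eta)$ is exact. In particular, $(\bar x,\bar y)$ is globally optimal for {\rm(BP)} if and only if it extends to a globally optimal solution of $\mathrm{TDP}_k(\tau,\eta)$. The same equivalence holds when both problems are restricted to $(x,y)\in U$, for any neighborhood $U$ of $(\bar x,\bar y)$.
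\end{itemize}
\end{theorem}

The proof rests on the following lemma, which turns growth along paths into growth away from boundedly many points.

\begin{lemma}\label{nodes}
Under the hypotheses of Theorem \ref{main}{\rm(ii)}, for every $x\in X_*$ and every cell $Q$ there are $a_1,\dots,a_N\in Q$ such that
\[
\rho_x(z)\ge3\eta\min_j\|z-a_j\|^\kappa\quad\text{for all }z\in Q .
\]
\end{lemma}

\begin{proof}
Put $r(z):=(\rho_x(z)/3\eta)^{1/\kappa}$. Call a finite set $A\subset Q$ \emph{sparse} if $\|a-a'\|\ge\max\{r(a),r(a')\}$ for all distinct $a,a'\in A$. We first show that sparse sets have at most $N$ points, and then select the nodes.

\emph{Step 1.} For $a\in Q$, let $\mathcal E_a$ be the set \eqref{family} with $P=P_{x,a}$ and $\alpha=V(x)$. The distance to a set is $1$-Lipschitz, so Lemma \ref{error} gives, for $z\in Q\setminus\{a\}$,
\[
\rho_x(z)\le3\eta\|z-a\|^\kappa\ \Longrightarrow\ z\in\mathcal E_a\ \Longrightarrow\ \rho_x(z)\le5\eta\|z-a\|^\kappa .
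\]
In particular, if $A$ is sparse and $a\in A$, then $A\setminus\{a\}\subseteq\mathcal E_a$.

We claim that points $z,z'\in\mathcal E_a$ with $\|z'-a\|\le\frac12\|z-a\|$ lie in different components of $\mathcal E_a$. Otherwise, join $z$ to $z'$ by a path in $\mathcal E_a$, and put $\varrho:=\|z-a\|>0$. Keep the part of the path that starts at its last visit to the sphere of radius $\varrho$ about $a$. This part stays in the ball of radius $\varrho$, so $\rho_x\le5\eta\varrho^\kappa$ on it. Its endpoints are at least $\varrho/2$ apart. Hence $5\eta\ge2^{-\kappa}c$ by $(\mathrm H_\kappa)$, a contradiction.

\emph{Step 2.} Suppose that a sparse set $A_0$ has more than $N$ points. A set of diameter $\delta>0$ lies in a cube of side $\delta$, so it splits into at most $(4m)^m$ parts of diameter at most $\delta/4$. By repeatedly keeping a largest part, we obtain $A_0\supseteq A_1\supseteq\dots\supseteq A_\beta$ with $|A_i|>(4m)^{m(\beta-i)}\ge1$. Their diameters satisfy $0<\delta_{i+1}\le\delta_i/4$.

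Fix $a\in A_\beta$. For each $i$ there is $z_i\in A_i$ with $\|z_i-a\|\ge\delta_i/2$. For $j>i$ we have $\|z_j-a\|\le\delta_j\le\frac12\|z_i-a\|$. By Step 1, the points $z_0,\dots,z_\beta$ lie in $\beta+1$ different components of $\mathcal E_a$. This contradicts the choice of $\beta$.

\emph{Step 3.} Fix $\varepsilon>0$, and let $a_1$ minimize the continuous function $r$ over $Q$. Given $a_1,\dots,a_j$, let $a_{j+1}$ minimize $r$ over the compact set
\[
\{z\in Q:\ \|z-a_i\|\ge r(z)+\varepsilon\ \text{ for all }i\le j\},
\]
and stop if this set is empty. These sets decrease, so $r(a_1)\le r(a_2)\le\cdots$. The chosen points are therefore distinct and form a sparse set. By Step 2, the process stops with at most $N$ points. Repeating a point if necessary, we obtain $(a_1,\dots,a_N)\in Q^N$ with $\min_j\|z-a_j\|<r(z)+\varepsilon$ on $Q$. Now let $\varepsilon\to0$ and take a convergent subsequence in $Q^N$.
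\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Suppose that a feasible point has $y\notin S(x)$. By \eqref{opt}, some cell $Q$ contains a point $z$ with $w:=\varphi(x,z)\in C^\circ(f(x,y))$. By Lemma \ref{error}, the pair $(z,w)$ solves \eqref{system}, so the $E^Q_j$ have a common real zero. Evaluating the identity of $Q$ at this zero gives $1\le0$, which is absurd.

(ii) Let $x\in X$ and $y\in S(x)$, so that $f(x,y)=V(x)$. In each cell $Q$ take the nodes from Lemma \ref{nodes}. Suppose that $(z,w)$ solves \eqref{system}, and put $\delta:=\min_j\|z-a_j\|$. Using a nearest node and Lemma \ref{error}, we get $\|w-\varphi(x,z)\|\le2\eta\delta^\kappa$. Since $w\in C(V(x))$,
\[
3\eta\delta^\kappa\le\rho_x(z)\le\|w-\varphi(x,z)\|\le2\eta\delta^\kappa .
\]
Hence $\delta=0$ and $\varphi(x,z)=w\in C^\circ(V(x))$, contrary to the definition of $V(x)$. So \eqref{system} has no solution, and (T1) supplies $R^Q$ and $\lambda^Q_j$. Together with (i), this proves exactness. The statements on optimal solutions follow because $F$ depends only on $(x,y)$.
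\end{proof}

\begin{remark}
Under $(\mathrm H_\kappa)$, both requirements on $\eta$ can be met for every sufficiently small $\tau$. Suppose that $\varphi$ is of class $C^{k+2}$ and $\|D^{k+2}\varphi\|\le M$ on $X\times B^+$. Then $\eta_0(\tau)\le2mM\tau$. So the choice $\eta=\sqrt\tau$, which uses neither $M$ nor $c$, is exact on all sufficiently fine grids.
\end{remark}

\begin{remark}
The local statement in Theorem \ref{main} leaves the auxiliary variables unrestricted. We make no claim about points that are optimal only near one value of those variables. Such points are already troublesome for the KKT and Wolfe reformulations \cite{DD,DM}.
\end{remark}

\section{Comparison between TDP and other reformulations}

\subsection{TDP may be exact when WDP is not}

We first give a criterion for analytic data, and then two examples.

\begin{corollary}\label{analytic}
Let $X=X_*$ be semialgebraic, let $\varphi$ be real analytic, and let $V$ be continuous on $X$. Then $(\mathrm H_\kappa)$ holds for some $\kappa$ if and only if $S(x)\cap B$ is finite for every $x\in X$. In that case some $\mathrm{TDP}_k(\tau,\eta)$ is exact.
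\end{corollary}

\begin{proof}
Under $(\mathrm H_\kappa)$, Lemma \ref{nodes} applies on a fine grid, and every zero of $\rho_x$ in $B$ is a node. So $S(x)\cap B$ is finite.

Conversely, for $r\in(0,b]$ let $\Theta(r)$ be the infimum of the numbers $\varepsilon\ge0$ with the following property: for some $x\in X$ and some $l$, the $l$th coordinates of the points of $\{z\in B:\rho_x(z)\le\varepsilon\}$ cover an interval of length $r$. The function $\Theta$ is finite and nondecreasing. Suppose that $\Theta(r)=0$. Since $\rho_x(z)$ is jointly continuous, compactness yields $x\in X$ and $l$ such that the $l$th coordinates of $S(x)\cap B$ cover an interval of length $r$. This contradicts finiteness, so $\Theta>0$.

We have $V(x)=\min\{f(x,z):z\in Y(x)\cap B\}$, so (T4) applies to $\Theta$. With monotonicity it gives $\Theta(r)\ge c'r^\kappa$ on $(0,b]$ for some $c'>0$. Along a path whose endpoints are $\Delta>0$ apart, some coordinate sweeps an interval of length $\Delta/\sqrt m$. Hence $\max\rho_x\ge\Theta(\Delta/\sqrt m)$ on the path, and $(\mathrm H_\kappa)$ follows.
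\end{proof}

\begin{example}
Take the lower-level objective of Mirrlees \cite{Mirrlees},
\[f(x,y)=-xe^{-(y+1)^2}-e^{-(y-1)^2},\]
with the constraint $y\in B=[-2,2]$. Let $X=[0,2]$ and $F=(x-1)^2+y^2$. The point $(x,y,z,u)=(1,0,0,0)$ solves (WDP), although $0$ is a nondegenerate local maximizer of $f(1,\cdot)$. Such a maximizer survives $C^2$-small perturbations, so (WDP) is inexact on an open set of data. On the other hand, $V$ is continuous and each $f(x,\cdot)$ is analytic and nonconstant. So each $S(x)$ is finite, and Corollary \ref{analytic} gives an exact TDP.
\end{example}

\begin{example}
Let $X=[0,1]$, $B=[-1,1]^2$, $F=x$, $f=y_1$ and $g=\|y\|^2-x$. The lower-level solution is $y(x)=-\sqrt x\,e_1$, and (BP) is solved at $x=0$. There the Wolfe dual has only the values $-1/(4u)<0$, so (WDP) has no feasible point with $x=0$. However,
\[
\|z-y(x)\|^2=g(x,z)+2\sqrt x\,\big(f(x,z)-V(x)\big)\le3\rho_x(z).
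\]
Applying this at the endpoints of a path gives $(\mathrm H_2)$ with $c=1/12$. Hence $\mathrm{TDP}_1$ is exact for suitable $\tau$ and $\eta$.
\end{example}

\begin{remark}
Theorem \ref{main} does not cover every problem treated in \cite{LLZZ}. For instance, a convex lower level with a segment of solutions in $B$ violates every $(\mathrm H_\kappa)$. The next subsection shows that this is unavoidable for reformulations that tolerate perturbations of the data. Both theorems identify $S(x)$ for each $x$ separately, so they can be applied on different parts of $X$.
\end{remark}

\subsection{Necessity of the growth condition}

\begin{definition}\label{stable}
The lower level has \emph{stable certificates of order $k$} if there are $\delta>0$ and an integer $N'\ge1$ with the following property. For each $x\in X_*$ there is a set $Z\subset\R^m$ of at most $N'$ points such that
\[
\varphi(x,z)+\psi(z)\notin C^\circ(V(x))\quad\text{for all }z\in B
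\]
whenever $\psi\in C^\kappa(\R^m,\R^s)$ satisfies $\|D^i\psi\|\le\delta$ on $\R^m$ for $i\le\kappa$ and $D^i\psi=0$ on $Z$ for $i\le k$.
\end{definition}

To interpret this, take any exact reformulation that sees the data only through derivatives of order at most $k$ at boundedly many points, among them $y$. Suppose that, for all $C^\kappa$-close data, it accepts only points $y$ that cannot be improved within $B$. Then its evaluation points form a set $Z$ as above. By the next theorem, TDP succeeds whenever any such reformulation does. The bump function in the proof is the usual device of information-based complexity \cite{NY}.

\begin{theorem}\label{iff}
The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Condition $(\mathrm H_{k+1})$ holds.
\item[\rm(b)] $\mathrm{TDP}_k(\tau,\eta)$ is exact for some $\tau$ and some $\eta>\eta_0(\tau)$.
\item[\rm(c)] The lower level has stable certificates of order $k$.
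\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). This is Theorem \ref{main}, since $\eta_0(\tau)\to0$.

(b)$\Rightarrow$(c). Choose $\delta>0$ with $\eta_0(\tau)+2(1+\sqrt m)\delta\le\eta$. Given $x\in X_*$, extend a pair $(x,y)$ with $y\in S(x)$ to a feasible point of $\mathrm{TDP}_k(\tau,\eta)$. Let $Z$ consist of all the points $a_j^Q$ and $a_j^Q+\tau e_l$, and let $\psi$ be as in Definition \ref{stable}. The model \eqref{model} of $\psi$ at each node is zero, and the oscillation of $D^\kappa\psi$ is at most $2\delta$. Applying Lemma \ref{error} to $\varphi$ and to $\psi$, we see that $w:=\varphi(x,z)+\psi(z)$ satisfies the inequalities in \eqref{system} for every $z\in Q$. Since \eqref{system} has no solution, $w\notin C^\circ(V(x))$.

(c)$\Rightarrow$(a). Take a smooth function $\chi$, compactly supported in the open unit ball, with $\chi(0)=1$ and $\|D^i\chi\|\le M_\chi$ for $i\le\kappa$. Fix $x\in X_*$ and its set $Z$. For $z\in B\setminus Z$ put $\varrho:=\min\{1,\dist(z,Z)\}$. We claim that
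\begin{equation}\label{bump}
\rho_x(z)\ge\delta\varrho^\kappa/M_\chi .
\end{equation}
If not, there is $w\in C^\circ(V(x))$ with $\|w-\varphi(x,z)\|<\delta\varrho^\kappa/M_\chi$, because $C(V(x))$ is the closure of $C^\circ(V(x))$. Then $\psi:=(w-\varphi(x,z))\,\chi((\cdot-z)/\varrho)$ is admissible in Definition \ref{stable}, and $\varphi(x,z)+\psi(z)=w$. This contradiction proves \eqref{bump}.

Let $\gamma$ be a path in $B$ whose endpoints are $\Delta>0$ apart. The function $\|\gamma(t)-\gamma(0)\|$ takes every value in $[0,\Delta]$. The open intervals of length $\Delta/N'$ centered at the numbers $\|a-\gamma(0)\|$, $a\in Z$, cannot cover $[0,\Delta]$. So some point of the path has distance at least $\Delta/(2N')$ from $Z$. As $\Delta\le\sqrt m\,b$, inequality \eqref{bump} gives $(\mathrm H_\kappa)$ with $c=\delta M_\chi^{-1}\max\{2N',\sqrt m\,b\}^{-\kappa}$.
\end{proof}

\section{Generic exactness of TDP}

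In this section $X$ and $B$ are fixed and the data vary. We give $C^\infty(\R^{n+m},\R^s)$ the metrizable topology of uniform convergence of all derivatives on compact sets. Put $\kappa:=n+2$ and $\mu:=2\kappa+1$. Let $\mathcal P$ be the space of polynomial maps $\R^m\to\R^s$ of degree at most $\mu$.

\subsection{Derivatives of order $n+1$ suffice}

\begin{theorem}\label{generic}
There is an open and dense set $\mathcal G\subset C^\infty(\R^{n+m},\R^s)$ with the following properties.
\begin{itemize}
\item[\rm(i)] For every smooth $\varphi$ and Lebesgue-almost every $\pi\in\mathcal P$, the map $(x,z)\mapsto\varphi(x,z)+\pi(z)$ belongs to $\mathcal G$.
\item[\rm(ii)] Every $\varphi\in\mathcal G$ has a neighborhood in which all data satisfying {\rm(A)} satisfy $(\mathrm H_{n+2})$ with a common constant.
\item[\rm(iii)] For every $\varphi\in\mathcal G$ there are $\tau$ and $\eta$ such that $\mathrm{TDP}_{n+1}(\tau,\eta)$ is exact for all data that are near $\varphi$ and satisfy {\rm(A)}.
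\end{itemize}
\end{theorem}

The idea is to cut a flat valley by $\kappa+1$ equally spaced parallel hyperplanes. Each section then contains an approximate Fritz John point, and these points impose more conditions than $n$ parameters can meet. We pass to the limit with Kergin interpolation, which was used to handle colliding points in \cite{AL,GS}.

Fix a coordinate $l$. Write $\zeta'$ for the vector $\zeta\in\R^m$ with its $l$th entry deleted, and $\partial'$ for the Jacobian with respect to $\zeta'$. Define
\[
T:=\{(w,J)\in\R^s\times\R^{s\times(m-1)}:\ \exists\lambda\ne0\text{ with }\lambda^TJ=0\text{ and }\lambda_jw_j=0\text{ for all }j\}.
\]
Let $W_l$ be the set of tuples $(\pi,r,\zeta^1,\dots,\zeta^\kappa)\in\mathcal P\times\R\times(\R^m)^\kappa$ such that $r>0$ and, with $\zeta^0:=0$,
\[
\zeta^i_l=ir,\qquad(\pi(\zeta^i),\partial'\pi(\zeta^i))\in T\qquad(i=0,\dots,\kappa).
\]
Finally, put
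\[
\Sigma:=\bigcup_{l=1}^m\{\pi\in\mathcal P:\ (\pi,0,\dots,0)\in\overline{W_l}\}.
\]

\begin{lemma}\label{codim}
The set $\Sigma$ is closed and semialgebraic, and its codimension in $\mathcal P$ is at least $n+m+2$.
\end{lemma}

\begin{proof}
Only the codimension needs proof. We first show that $T$ has codimension at least $m$. If the support of $\lambda$ has $i$ elements, then the corresponding $i$ entries of $w$ vanish, and the corresponding $i$ rows of $J$ are linearly dependent in $\R^{m-1}$. This has codimension $i+\max\{0,m-i\}\ge m$. There are finitely many supports.

Fix $r>0$ and points $\zeta^i$ with $\zeta^i_l=ir$. Let $L_0,\dots,L_\kappa$ be the Lagrange polynomials for the nodes $0,r,\dots,\kappa r$. For arbitrary pairs $(w^i,J^i)$, the polynomial
\begin{equation}\label{lagrange}
\zeta\mapsto\sum_{i=0}^\kappa L_i(\zeta_l)\big(w^i+J^i(\zeta-\zeta^i)'\big)
\end{equation}
belongs to $\mathcal P$. At $\zeta^i$ it has value $w^i$ and partial Jacobian $J^i$. Thus the linear map $\pi\mapsto(\pi(\zeta^i),\partial'\pi(\zeta^i))_{i=0}^\kappa$ is onto. So the fibre of $W_l$ over $(r,\zeta^1,\dots,\zeta^\kappa)$ has codimension at least $(\kappa+1)m$ in $\mathcal P$. The base has dimension at most $1+\kappa(m-1)$, and therefore
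\[
\dim W_l\le\dim\mathcal P+1-\kappa-m .
\]
Points of $\overline{W_l}$ with $r=0$ are not in $W_l$. By (T2), they form a set of dimension at most $\dim\mathcal P-\kappa-m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
\emph{Step 1: the set $\mathcal G$.} Let $j_\varphi(x,z,\alpha)\in\mathcal P$ be the Taylor polynomial of degree $\mu$ at $0$ of $\zeta\mapsto\varphi(x,z+\zeta)-\alpha\mathbf e$. Define
\[
\mathcal G:=\{\varphi:\ j_\varphi(x,z,f(x,y))\notin\Sigma\ \text{ for all }x\in X\text{ and }y,z\in B\}.
\]
This set is open because $\Sigma$ is closed and $X\times B\times B$ is compact. If $\varphi+\pi\notin\mathcal G$, then
\[
\pi=\big(\pi_0-j_\varphi(x,z,\alpha)\big)(\cdot-z)\quad\text{for some }(x,z,\alpha,\pi_0)\in\R^{n+m+1}\times\Sigma .
\]
By Lemma \ref{codim} and (T2), all such $\pi$ lie in a smooth image of finitely many manifolds of dimension less than $\dim\mathcal P$. So they form a null set. This proves (i) and density.

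\emph{Step 2: points on parallel hyperplanes.} Suppose that (ii) fails at $\varphi\in\mathcal G$. Then there are data $\varphi^\nu\to\varphi$ satisfying (A), points $x^\nu\in X$, and paths in $B$ whose endpoints are $\Delta_\nu>0$ apart, such that the residual $\rho^\nu$ of $\varphi^\nu$ at $x^\nu$ is less than $\Delta_\nu^\kappa/\nu$ on the $\nu$th path. Choose a lower-level solution $y^\nu\in B$ for these data at $x^\nu$, and put
\[
\psi^\nu:=\varphi^\nu(x^\nu,\cdot)-f^\nu(x^\nu,y^\nu)\mathbf e .
\]
Omitting the index $\nu$ from most symbols, set
\[
\delta:=\nu^{-1/(2\kappa)}\Delta_\nu,\qquad r:=\frac{\delta}{\kappa\sqrt m},\qquad \varepsilon:=\nu^{-1/2}\delta^\kappa=\frac{\Delta_\nu^\kappa}{\nu},\qquad \varrho:=\nu^{-1/4}.
\]
All four numbers tend to $0$, and
\begin{equation}\label{small}
\frac{\varepsilon}{\varrho\,r^\kappa}=(\kappa\sqrt m)^\kappa\,\nu^{-1/4}\to0 .
\end{equation}
Stop the path when it first reaches distance $\delta$ from its starting point. On this piece, some coordinate $l$ changes by at least $\delta/\sqrt m=\kappa r$. Passing to a subsequence, we may assume that $l$ is fixed. By the intermediate value theorem, the piece contains points $\bar z^0,\dots,\bar z^\kappa$ with
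\[
\bar z^i_l=\bar z^0_l+ir,\qquad\|\bar z^i-\bar z^0\|\le2\delta,\qquad\rho^\nu(\bar z^i)\le\varepsilon .
\]

\emph{Step 3: approximate Fritz John points.} Let $z^i$ minimize the continuous coercive function
\[
\rho^\nu(z)+\varepsilon\varrho^{-2}\|z-\bar z^i\|^2
\]
over the hyperplane $\{z\in\R^m:z_l=\bar z^i_l\}$. Comparison with $\bar z^i$ gives $\rho^\nu(z^i)\le\varepsilon$ and $\|z^i-\bar z^i\|\le\varrho$. Let $J:=\partial'\psi^\nu(z^i)$. Let $\hat w$ be the vector obtained from $\psi^\nu(z^i)$ by replacing its first $1+p$ entries with their positive parts, so that $\|\hat w\|=\rho^\nu(z^i)$. There are two cases.
\begin{itemize}
\item If $\hat w\ne0$, put $\lambda:=\hat w/\|\hat w\|$. Then $\rho^\nu$ is differentiable at $z^i$, with $\partial'\rho^\nu(z^i)=\lambda^TJ$. Minimality gives $\|\lambda^TJ\|\le2\varepsilon/\varrho$. Moreover, the $j$th entry of $\psi^\nu(z^i)-\hat w$ vanishes whenever $\lambda_j\neq0$.
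\item If $\hat w=0$, then $z^i$ is a global solution of the lower-level problem. The Fritz John conditions give a unit vector $\lambda$ with $\lambda^TJ=0$ and $\lambda_j\psi^\nu_j(z^i)=0$ for all $j$. For the objective component, this last equation holds because $z^i$ and $y^\nu$ have the same objective value.
\end{itemize}
In both cases, put $w^i:=-\hat w$ and $J^i:=-\lambda\lambda^TJ$. Then
\begin{equation}\label{tight}
\big(\psi^\nu(z^i)+w^i,\ \partial'\psi^\nu(z^i)+J^i\big)\in T,\qquad\|w^i\|\le\varepsilon,\qquad\|J^i\|\le2\varepsilon/\varrho .
\end{equation}

\emph{Step 4: passage to the limit.} Along a subsequence, $(x^\nu,y^\nu,\bar z^0)\to(x^*,y^*,z^*)\in X\times B\times B$. Then $z^i\to z^*$ for every $i$. Put $\zeta^i:=z^i-z^0$, so that $\zeta^0=0$, $\zeta^i_l=ir$ and $\zeta^i\to0$.

Let $\pi^\nu\in\mathcal P$ be the Kergin interpolant of $\psi^\nu(z^0+\cdot)$ at the $\mu+1$ points $\zeta^0,\zeta^0,\dots,\zeta^\kappa,\zeta^\kappa$. It reproduces the value and the Jacobian of this map at each $\zeta^i$. The formula in (T3) shows that
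\[
\pi^\nu\to\pi^*:=j_\varphi(x^*,z^*,f(x^*,y^*)).
\]
Let $\tilde\pi^\nu$ be the polynomial \eqref{lagrange} built from the pairs $(w^i,J^i)$ of Step 3. The coefficients of the $L_i$ are $O(r^{-\kappa})$. So $\tilde\pi^\nu\to0$ by \eqref{small} and \eqref{tight}. By \eqref{tight} again,
\[
(\pi^\nu+\tilde\pi^\nu,r,\zeta^1,\dots,\zeta^\kappa)\in W_l .
\]
These tuples converge to $(\pi^*,0,\dots,0)$. Hence $\pi^*\in\Sigma$, which contradicts $\varphi\in\mathcal G$. This proves (ii).

Finally, let $c$ be the constant from (ii). Choose $\tau$ and $\eta$ such that $\eta_0(\tau)<\eta<c/(5\cdot2^\kappa)$ for $\varphi$. The first inequality persists for nearby data, so (iii) follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
Membership in $\mathcal G$ depends only on the derivatives of $\varphi$ on $X\times B$. So the polynomial in (i) may be multiplied by a cutoff function equal to $1$ near $B$, which makes the perturbation uniformly small. Assumption (A) survives such perturbations if, for example, one constraint has the form $\|y-y_0\|^2\le r_0^2$ and describes a ball in the interior of $B$.
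\end{remark}

\subsection{Derivatives of order $2\lfloor n/2\rfloor$ do not suffice}

The lower bound already holds with one lower-level variable and no lower-level constraints. Let $m=1$, $p=q=0$, $X=[-1,1]^n$, $B=[-2,2]$ and $j:=\lfloor n/2\rfloor+1$. Put
\[
f_0(x,y):=y^{2j}+\sum_{i=1}^{2j-2}x_iy^i .
\]

\begin{theorem}\label{lower}
There is $\delta>0$ with the following property. Let $f$ be smooth, and let all partial derivatives of $f-f_0$ of order at most $2j$ be bounded by $\delta$ on $\R^{n+1}$. Then {\rm(A)} holds, and there is a feasible point $(\bar x,\bar y)$ of {\rm(BP)} such that, for every finite set $Z\subset\R^{n+1}$, some smooth compactly supported function $\psi$ satisfies:
\begin{itemize}
\item[\rm(i)] all partial derivatives of $\psi$ of order at most $2\lfloor n/2\rfloor$ vanish on $Z$;
\item[\rm(ii)] for every $\varepsilon>0$, the point $\bar y$ is not a local minimizer of $(f+\varepsilon\psi)(\bar x,\cdot)$.
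\end{itemize}
\end{theorem}

\begin{proof}
For $x\in X$ and $|y|\ge2$ we have $f_0(x,y)\ge y^{2j}-2y^{2j-2}\ge2$, while $f_0(x,0)=0$. So (A) holds if $\delta<1$. Set $x_n=0$ when $n$ is odd, and consider the map
\[
(x_1,\dots,x_{2j-2},y)\mapsto\big(\partial_yf,\dots,\partial_y^{2j-1}f\big)(x,y).
\]
For $f=f_0$ it vanishes at the origin. Its Jacobian there is diagonal, with entries $1!,\dots,(2j-2)!,(2j)!$. A nondegenerate zero persists under $C^1$-small perturbations. Hence, for small $\delta$, the map has a zero $(\bar x,\bar y)$ with $\bar x\in X$. Also $\partial_y^{2j}f\ge(2j)!-\delta>0$ everywhere. By Taylor's theorem, $S(\bar x)=\{\bar y\}$.

Take a smooth compactly supported function $\chi$ that equals $1$ near $(\bar x,\bar y)$ and vanishes near every other point of $Z$. Put $\psi:=(y-\bar y)^{2j-1}\chi$. Then (i) holds, because $2j-2=2\lfloor n/2\rfloor$. Moreover,
\[
(f+\varepsilon\psi)(\bar x,y)=f(\bar x,\bar y)+\varepsilon(y-\bar y)^{2j-1}+O(|y-\bar y|^{2j}),
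\]
and (ii) follows because $2j-1$ is odd.
\end{proof}

For such an $f$, take $F:=\|(x,y)-(\bar x,\bar y)\|^2$. Consider any reformulation with objective $F$ whose constraints use only derivatives of order at most $2\lfloor n/2\rfloor$ at finitely many points. If it is correct for $f$, it has an optimal solution over $(\bar x,\bar y)$. Let $Z$ be the evaluation points of that solution. By (i), the same solution is feasible for $f+\varepsilon\psi$, and it remains optimal since $F\ge0$. By (ii), it is infeasible for the perturbed bilevel program. So no such reformulation has the correct global solutions on a neighborhood of $f$. In particular, for even $n$ the order $n+1$ in Theorem \ref{generic}(iii) cannot be reduced.

\section{Conclusions}

We have given an explicit, finite and exact single-level reformulation of bilevel programs on compact domains that requires neither lower-level convexity nor a constraint qualification. Its hypothesis $(\mathrm H_{k+1})$ is necessary and sufficient for stable certificates of order $k$, and it holds with $k=n+1$ for an open and dense set of smooth data. For even $n$ this order is optimal. For odd $n$ we have shown only that the optimal order is $n$ or $n+1$. The constants $N$ and $d$ come from general results of real algebraic geometry and are very large. Finding smaller certificates for structured problems is the natural next step toward algorithms.

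\end{document}
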